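# A SHORT PROOF OF THE OPTIMALITY THEOREM FOR SEQUENTIAL ASSIGNMENT UNDER THE THRESHOLD CRITERION

Claude

*Autonomous unpublished manuscript*

Finitely many tasks with i.i.d. non-negative values are assigned on arrival to workers with positive values, so as to minimize the probability that the total reward does not exceed a target. Baharian and Jacobson proved that the optimality equations yield a deterministic Markov optimal policy, under integrability conditions on the task density and the decision rules. This paper derives their theorem from one recursion and one telescoping sum, for every task distribution and without those conditions. When the density is bounded and there are at least two tasks, Lipschitz continuity of the optimal value and the convergence rate of their grid method follow in a few lines. Their further assertions that the optimal decision rule is Riemann integrable and right-continuous are disproved, and an almost-everywhere substitute is established.

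## 1. INTRODUCTION

In the assignment model of Derman, Lieberman, and Ross [5], $n$ tasks with i.i.d. values appear one at a time, and each must be given at once to one of $n$ workers. A worker can be used only once, and worker $i$ earns $p_ix$ from a task of value $x$. Baharian and Jacobson [1] replace the expected total reward by the *threshold criterion*: minimize the probability that the total reward is at most a given target. They call the resulting target-dependent problem the TSSAP, and they study its long-run version in [2].

The main theorem of [1], Theorem 5.2, concerns task values with a bounded Riemann integrable density supported on an interval. It states that the optimality equations produce an optimal policy, which is deterministic and Markov and whose value is non-decreasing in the target, provided that the minimizing decision rules are Riemann integrable. This proviso is condition (5.8) of [1]. Theorem 5.3 of [1] asserts that the proviso always holds, that the optimal rule is right-continuous, and that the optimal value is continuous.

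The present work differs from [1] in two respects. First, it proves the main theorem with no proviso and for an arbitrary task distribution on $[0,+\infty)$. The argument averages over the current task first, which leaves a recursion on distribution functions of one variable. Every policy is then compared with this recursion in a single identity. Second, it shows that the two assertions about the *decision rule* in Theorem 5.3 of [1] are false as stated. The remaining conclusions of that theorem are proved here (continuity for $n\ge2$, where the induction in [1] also begins).

The threshold criterion for Markov decision processes has been studied by White [11], Bouakiz and Kebir [4], and Wu and Lin [12]. For countable models, Wu and Lin carry the target in the state and show that the optimal value is a distribution function of it. Gilbert, Weng, and Xu [6] use a backward recursion on functions of the accumulated reward in finite models, and Boda et al. [3] introduce the grid approximation. For uncountable state spaces, the most direct existing route is to apply a general dynamic programming theorem to the enlarged model; see Hernández-Lerma and Lasserre [7, Section 3.2] or, for a recent treatment covering target probabilities, Šmíd [10].

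The devices used below are also known. The averaged functions are *post-decision* value functions (see Powell [9]). The telescoping sum is a form of the classical verification argument, related to the performance difference identity of Kakade and Langford [8]. What is gained here is economy. Since the arrivals do not depend on the actions, the proof needs no controlled transition kernel, conditional cost-to-go, or selection theorem. Since it never integrates the value function of a competing policy, it also avoids the integrability lemma, the special policy classes, and the bounded and unbounded cases of [1]. Its only tools are bounded convergence and Fubini's theorem.

Section 2 works out the case of two workers, and Section 3 sets up the model. Section 4 contains the entire proof of the main theorem. Section 5 applies it to the grid method, Section 6 examines the regularity of the decision rule, and Section 7 concludes.

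## 2. ILLUSTRATIVE EXAMPLE

Take two workers with values $0<a\le b$, a target $t$, and independent tasks $X,Y$ with distribution function $F$. Once $X=x$ is seen, the two assignments fail with probabilities $F((t-ax)/b)$ and $F((t-bx)/a)$. Before $X$ is seen, the least attainable risk is therefore

$$
E\min\left\{F\Big(\frac{t-aX}{b}\Big),\,F\Big(\frac{t-bX}{a}\Big)\right\}=P\{aX+bY\le t,\ bX+aY\le t\}. \tag{2.1}
$$

It arises from the one-worker risks $F(t/b)$ and $F(t/a)$ by translating, minimizing, and averaging. The general solution repeats these three operations.

The example also shows why right-continuity of the rule is delicate. With $d=t-(a+b)x$, the two failure probabilities are $F(x+d/b)$ and $F(x+d/a)$. Let $a<b$, let $F$ be uniform on $[0,1]$, and start from a point with $0<x<1$ and $d=0$. A small increase in $t$ makes $a$ the only optimal choice, whereas a small increase in $x$ makes $b$ the only optimal choice. No optimal rule is right-continuous in both variables at such a point.

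## 3. MODEL DESCRIPTION

Let $p_1,\dots,p_n>0$ be the worker values, with minimum $p_{\min}$ and maximum $p_{\max}$. The task values are independent copies of a random variable $X\ge0$ with an arbitrary distribution function $F$. A *state* $(x,A,t)$ lists the current task value $x$, the non-empty set $A\subseteq\{1,\dots,n\}$ of available workers, and the remaining target $t\in\mathbb R$. Write $A-i$ for $A\setminus\{i\}$.

A state with $|A|=k$ starts a $k$-stage problem, whose tasks are numbered $X_1=x,X_2,\dots,X_k$. Put $A_1=A$ and $T_1=t$. At stage $j$, a *policy* $\phi$ selects a worker $a_j\in A_j$, and then

$$
A_{j+1}=A_j-a_j,\qquad T_{j+1}=T_j-p_{a_j}X_j .
$$

The choice $a_j$ may be any Borel function of the initial state, the tasks seen so far, and auxiliary uniform random variables independent of the tasks. All randomized and history-dependent policies are thus admitted. For each of them,

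$$
X_j\ \text{is independent of}\ (A_j,T_j),\qquad j=2,\dots,k. \tag{3.1}
$$

A policy is *deterministic Markov* if $a_j=\delta_{A_j}(X_j,T_j)$ for Borel functions $\delta_A$, called its *decision rules*.

The total reward is at most $t$ exactly when $T_{k+1}\ge0$. The risk of $\phi$ and the optimal value are therefore

$$
V_A^\phi(x,t):=P\{T_{k+1}\ge0\},\qquad V_A^*(x,t):=\inf_\phi V_A^\phi(x,t).
$$

A policy is *optimal* if it attains this infimum at every state. Section 4 constructs such a policy.

## 4. TSSAP WITH ARBITRARY TASK VALUES

Starting from $W_\emptyset(t):=I_{\{t\ge0\}}$, define for non-empty $A$

$$
V_A(x,t):=\min_{i\in A}W_{A-i}(t-p_ix),\qquad W_A(t):=E\,V_A(X,t). \tag{4.1}
$$

No policy enters this definition. Lemma 4.1 records what the recursion preserves.

**Lemma 4.1:** *The functions in (4.1) are well-defined and Borel, and $W_A$ and $V_A(x,\cdot)$ are distribution functions. If $F$ has a density bounded by $M$, then $W_A$ is Lipschitz with constant $C:=M/p_{\min}$ for every non-empty $A$.*

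**Proof:** Use induction on $|A|$. If the $W_{A-i}$ are distribution functions, then $V_A$ is bounded and Borel, so $W_A$ is defined. Translates, finite minima, and averages of distribution functions are distribution functions, the last by bounded convergence. The same three operations preserve a Lipschitz constant, and $W_{\{i\}}(t)=F(t/p_i)$ has constant $C$ when the density is bounded by $M$. ■

Let $\delta_A^*(x,t)$ be the smallest index attaining the minimum in (4.1). It is Borel, being determined by finitely many comparisons of Borel functions. Theorem 4.2 is the main result.

**Theorem 4.2:** *Consider the $n$-stage TSSAP with positive worker values and any task distribution $F$ on $[0,+\infty)$.*

*(i) $V_A^*=V_A$. Thus $V^*_{\{i\}}(x,t)=I_{\{p_ix\le t\}}$ and, for $|A|\ge2$,*

$$
V_A^*(x,t)=\min_{i\in A}\int V^*_{A-i}(u,\,t-p_ix)\,dF(u). \tag{4.2}
$$

*(ii) Every Borel choice of minimizers in (4.1), in particular $\delta^*$, is an optimal deterministic Markov policy.*

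*(iii) $V_A^*(x,\cdot)$ is a distribution function. If $F$ has a density bounded by $M$ and $|A|\ge2$, then*

$$
|V_A^*(x,t)-V_A^*(x',t')|\le C\big(|t-t'|+p_{\max}|x-x'|\big).
$$

**Proof:** Run any policy $\phi$ from a state $(x,A,t)$ with $|A|=k$, and put

$$
D_j:=W_{A_{j+1}}(T_{j+1})-V_{A_j}(X_j,T_j),\qquad j=1,\dots,k.
$$

By (4.1), $D_j\ge0$, with equality exactly when $a_j$ is a minimizer. By (3.1) and Fubini's theorem, $E\,V_{A_j}(X_j,T_j)=E\,W_{A_j}(T_j)$ for $j\ge2$. Hence the expectations telescope:

$$
\sum_{j=1}^kE\,D_j=E\,W_\emptyset(T_{k+1})-V_A(x,t)=V_A^\phi(x,t)-V_A(x,t). \tag{4.3}
$$

So $V_A^\phi(x,t)\ge V_A(x,t)$, with equality if and only if $\phi$ almost surely selects a minimizer at every stage. Since $\delta^*$ does so, (i) and (ii) follow. Part (iii) follows from (i), (4.1), and Lemma 4.1. ■

*Remark:* Part (i) gives equations (5.6)–(5.7) of [1]. Parts (ii) and (iii) place the optimal policy in the class $\tilde\Phi_{\mathrm{DM}}$ of [1], which consists of the deterministic Markov policies whose risk is non-decreasing in the target. This is the full conclusion of Theorem 5.2 of [1], without condition (5.8). Part (iii) also contains the statements about the value function in Theorem 5.3, Theorem 5.4, and Corollary 5.5 of [1], with the same Lipschitz constant in $t$.

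## 5. THE APPROXIMATE ALGORITHM

The grid method of [1, 3] rounds the target down at every stage but the last. Fix $\tau>0$ and an integer $m\ge1$, and let $h:=\tau/m$ and $[t]:=h\lfloor t/h\rfloor$. Define $G_A:=V_A$ for $|A|=1$, and

$$
G_A(x,t):=\min_{i\in A}E\,G_{A-i}(X,\,[t]-p_ix)\qquad\text{for }|A|\ge2 .
$$

Inductively, $G_A$ is non-increasing in $x$ and non-decreasing in $t$, so the expectations exist. For $t\in[0,\tau]$, it is the approximation of [1] on the uniform grid with $m$ subintervals. Proposition 5.1 recovers the convergence rate in Proposition 5.7 of [1].

**Proposition 5.1:** *For any $F$ on $[0,+\infty)$ and $|A|=k\ge1$,*

$$
V_A(x,\,t-(k-1)h)\le G_A(x,t)\le V_A(x,t). \tag{5.1}
$$

*If $F$ has a density bounded by $M$, then $0\le V_A^*-G_A\le(k-1)C\tau/m$.*

**Proof:** Both claims are trivial for $k=1$. For $k\ge2$, average (5.1) for $A-i$ over the task value and use $t-h<[t]\le t$ to get

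$$
W_{A-i}(t-(k-1)h-p_ix)\le E\,G_{A-i}(X,[t]-p_ix)\le W_{A-i}(t-p_ix).
$$

Minimizing over $i$ completes the induction. The error bound follows from Theorem 4.2(iii). ■

Nothing so far has required the decision rule to be more than Borel. Section 6 asks how regular it actually is.

## 6. REGULARITY OF THE OPTIMAL DECISION RULE

The proof of Theorem 5.3 in [1] infers Riemann integrability and right-continuity of the minimizer from continuity of the functions being compared. However, two continuous functions can cross infinitely often. Proposition 6.1 shows that this happens under the hypotheses of [1]. Consequently, no way of breaking ties guarantees Riemann integrability, or right-continuity in either variable separately.

**Proposition 6.1:** *Let $(p_1,p_2,p_3)=(1,2,2)$. For a given policy, let $\pi(x,t)$ be the probability that it selects worker 1 at the initial state $(x,\{1,2,3\},t)$. There are bounded densities $f_4$ and $f_2$, positive on $[0,45/4]$, zero elsewhere, and with finitely many discontinuities, such that:*

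*(i) under $f_4$, for every optimal policy, $\pi(\cdot,25)$ has neither one-sided limit at each point of a subset of $(5/2,3)$ of positive Lebesgue measure, and hence is not Riemann integrable;*

*(ii) under $f_2$, for every optimal policy, the same is true of $\pi(3,\cdot)$ on $(25,51/2)$.*

**Proof:** The plan is to make the difference between the risks of the two first moves a multiple of a prescribed oscillating function.

*The oscillating function.* Let $J:=[11,45/4]$. Choose a closed nowhere dense set $K\subset J$ of positive measure with $11\in K$, such as a Smith–Volterra–Cantor set. Like every closed subset of $\mathbb R$, it is the zero set of a smooth function $\rho\ge0$. Put

$$
g:=\varepsilon\rho^5\sin(1/\rho)\ \text{ off }K,\qquad g:=0\ \text{ on }K.
$$

The function $z^5\sin(1/z)$ extends to a $C^2$ function whose value and derivative vanish at $0$. Hence $g$ is $C^2$ and $g(11)=g'(11)=0$. Choose $\varepsilon>0$ so that $|g''|\le1/2$ on $J$. In any one-sided neighborhood of a point of $K$, the function $\rho$ takes all sufficiently small positive values, so $g$ takes both signs there.

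*The density.* For $\lambda\in\{2,4\}$, define

$$
r(v):=19+\lambda(v-11),\qquad q(v):=\frac{v^2}{4}+\frac{r(v)^2}{12},\qquad \mu:=q'(11)-10=\frac{19\lambda-27}{6}>1,
$$

and

$$
w(y):=\begin{cases}
1,&0\le y\le10,\\
\mu(3\mu-1)(y-10)^{3\mu-2},&10<y\le11,\\
q''(y)+g''(y),&11<y\le45/4,
\end{cases}
$$

with $w=0$ elsewhere. Since $q''=1/2+\lambda^2/6$, the function $w$ is bounded, piecewise continuous, and positive on $[0,45/4]$. Let $c:=\int w$ and $f_\lambda:=w/c$.

Put $\psi(v):=\int_0^v(v-y)w(y)\,dy$, so that $\psi'(v)=\int_0^vw$. Direct integration gives $\int_{10}^{11}w=\mu$ and $\int_{10}^{11}(11-y)w(y)\,dy=1/3$. Therefore

$$
\psi(11)=60+\tfrac13=q(11),\qquad \psi'(11)=10+\mu=q'(11).
$$

Since $\psi''=q''+g''$ in the interior of $J$, it follows that $\psi=q+g$ on $J$.

*The two risks.* Let $v\in J$, so that $19\le r(v)\le20$. The region $\{u,y\ge0:\ u+2y\le r(v),\ 2u+y\le r(v)\}$ lies in $[0,10]^2$ and has area $r(v)^2/6$. By (2.1),

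$$
c^2W_{\{1,2\}}(r(v))=c^2W_{\{1,3\}}(r(v))=r(v)^2/6 .
$$

Also by (2.1), $W_{\{2,3\}}(2v)=P\{X+Y\le v\}$. On this event the smaller task value is at most $v/2<10$, where $w=1$. Integrating over that value gives

$$
c^2W_{\{2,3\}}(2v)=2\int_0^{v/2}\big(\psi'(v-u)-\psi'(u)\big)\,du=2\psi(v)-4\psi(v/2)=2\psi(v)-\frac{v^2}{2}.
$$

Consequently, whenever $t-x=2v$ and $t-2x=r(v)$,

$$
W_{\{2,3\}}(t-x)-W_{\{1,2\}}(t-2x)=\frac{2(\psi(v)-q(v))}{c^2}=\frac{2g(v)}{c^2}. \tag{6.1}
$$

These states are $(x,t)=(25-2v,\,25)$ for $\lambda=4$, and $(x,t)=(3,\,2v+3)$ for $\lambda=2$.

By (4.3), an optimal policy must select a minimizer at the first stage. By (6.1), it has $\pi=1$ where $g(v)<0$ and $\pi=0$ where $g(v)>0$. Along the relevant line, $\pi$ therefore has neither one-sided limit at any state with $v\in K\cap(11,45/4)$. This set has positive measure, so Lebesgue's criterion excludes Riemann integrability. ■

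Rescaling the worker values moves these targets into any prescribed interval $[0,\tau]$ with $\tau>0$. Condition (5.8) of [1] can thus fail, and Theorem 4.2 is strictly stronger than Theorem 5.2 of [1] even for the densities admitted there. Proposition 6.2 shows that such failures are confined to countably many targets.

**Proposition 6.2:** *Let $F$ be any distribution on $[0,+\infty)$ and let $A$ be non-empty. For all but countably many $t$, the rule $\delta_A^*$ is constant in a neighborhood of $(x,t)$ for Lebesgue-almost every $x$. For these $t$, the function $\delta_A^*(\cdot,t)$ is Riemann integrable on bounded intervals. The same holds with the roles of $x$ and $t$ exchanged.*

**Proof:** The value $\delta_A^*(x,t)$ depends only on which of the sets

$$
B_{ij}:=\{(x,t)\in\mathbb R^2:\ W_{A-i}(t-p_ix)\le W_{A-j}(t-p_jx)\},\qquad i,j\in A,
$$

contain $(x,t)$. The rule is therefore locally constant off their boundaries. If $p_i=p_j$, then $W_{A-i}=W_{A-j}$ and the boundary is empty.

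Otherwise, use the coordinates $r=t-p_ix$ and $s=t-p_jx$. By monotonicity, decreasing $r$ and increasing $s$ preserves membership in $B_{ij}$. So if $(r,s)$ is a boundary point, then $(r-\eta,s+\eta)$ is an interior point for every $\eta>0$. It follows that $\sigma:=r+s=2t-(p_i+p_j)x$ is injective on $\partial B_{ij}$.

Thus $\sigma$ maps the sections of $\partial B_{ij}$ at different values of $t$ onto disjoint closed subsets of $\mathbb R$, of which only countably many can have positive measure. For fixed $t$, $\sigma$ is a non-constant affine function of $x$, so all the other sections are null. The same argument applies to sections at fixed $x$. Riemann integrability follows from Lebesgue's criterion. ■

## 7. CONCLUSION

For i.i.d. non-negative tasks and positive worker values, the recursion (4.1) and the identity (4.3) give the optimality equations of the finite-stage TSSAP and a deterministic Markov optimal policy. A bounded density is used only for the Lipschitz estimate and the resulting error bound of the grid method. Optimal decision rules need not be right-continuous or Riemann integrable, although $\delta^*$ is locally Riemann integrable in the task value for all but countably many targets.

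The densities in Proposition 6.1 are deliberately irregular. A natural next question is whether a shape condition, such as log-concavity, guarantees an optimal rule that is monotone in the task value, as in the expected-reward problem of [5].
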